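# Structured Moments: A Sharp Sample Size Condition for Dimension Estimation in Well-Conditioned, Under-Sampled Regressions with Partitioned Predictors and Heterogeneous Units

Claude

*Autonomous unpublished manuscript*

**Summary.** Structured Ordinary Least Squares (Liu, Chiaromonte, and Li, 2017) reduces regressions whose $p$ predictors form $g$ groups and whose units come from $c$ subpopulations. Its consistency theorems recover, for fixed $p$, the active groups in each subpopulation and the dimension of each group across subpopulations. We determine the sample size these conclusions require when $p$ grows. We keep the conditions of that article and fix $c$ and $g$. We assume bounded fourth moments, covariance eigenvalues in $[1/\kappa,1]$, OLS vectors of length at most one, and nonzero signals of size at least $\delta$. The covariance matrices are unknown and may differ, and neither sparsity nor a linear model is assumed. We identify an integer $K$ such that the dimensions can be estimated with uniform consistency if the smallest subsample size $n$ satisfies $n/p^{1-1/K}\to\infty$. When the groups have comparable sizes, and so do the subsamples, this condition is also necessary, even for normal data. For $g\ge2$ and $\delta\to0$, we show that $K=2\log(1/\delta)/\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}+O(1)$.

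**Key words:** Dimension estimation; Krylov subspaces; Minimax lower bounds; Structured data; Sufficient dimension reduction.

## 1. Introduction

*Sufficient Dimension Reduction* (SDR) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y$. For the mean function, the target is the *central mean subspace* (Cook and Li, 2002). Under a linearity condition, it contains the *Ordinary Least Squares* (OLS) vector (Li and Duan, 1989).

SDR has been adapted to subpopulations of units (Chiaromonte et al., 2002) and to groups of predictors (Li et al., 2010). Liu, Chiaromonte, and Li (2017), hereafter LCL, handle both with *structured OLS* (sOLS). Their Theorem 3 gives consistent estimation of the dimension that each group contributes within a subpopulation. Their Theorem 4 does the same across subpopulations. Both results keep $p$ fixed and invert sample covariance matrices. LCL leave under-sampled regressions for future work.

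Other methods of dimension estimation in SDR take $p$ fixed (Luo and Li, 2016) or small relative to $n$ (Zhu et al., 2006). Without sparsity, sliced inverse regression estimates its subspace consistently only if $p/n\to0$ (Lin et al., 2018). Multitask methods estimate a shared subspace of known dimension by pooling many regressions (Niu et al., 2024; Cai et al., 2026), whereas here the number of regressions is fixed.

The closest earlier work is by Kong and Valiant (2018). For one well-conditioned linear model, they estimate the moments $\sigma^T\Sigma^k\sigma$, where $\Sigma=\mathrm{Var}(X)$ and $\sigma=\mathrm{Cov}(X,Y)$. Polynomial approximation then gives the unexplained variance to accuracy $\varepsilon$ from about $p^{1-1/\log(1/\varepsilon)}$ observations, and they prove a lower bound of the same form. Scalar functionals of one dense regression are also studied by Verzelen and Gassiat (2018), Chen et al. (2024), and Lu (2026).

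Our estimator extends the moment idea of Kong and Valiant to products of several covariance matrices and group projections, which do not commute. Our main contribution is a converse. *Any* two structured regressions whose moments agree below order $K$ can be embedded in high dimension so that $O(p^{1-1/K})$ observations cannot distinguish them consistently. Under the assumptions in the Summary, this replaces the fixed $p$ of LCL's Theorems 3 and 4 by a necessary and sufficient growth condition, with no loss in the exponent or in logarithmic factors.

Section 2 presents the method and results, and Section 3 an example. Section 4 discusses limitations. Proofs are in Section 5.

## 2. Dimension Estimation from Structured Moments

### 2.1. *Structured Moments at the Population Level*

Let $P_1,\dots,P_g$ be the projections of a known orthogonal decomposition of $\mathbb R^p$, with ranks $p_1,\dots,p_g$. For subpopulation $w=1,\dots,c$, put $\Sigma_w=\mathrm{Var}(X_w)$, $\sigma_w=\mathrm{Cov}(X_w,Y_w)$, and

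$$b_w=\Sigma_w^{-1}\sigma_w,\qquad b_{wi}=P_ib_w,\qquad B_i=c^{-1/2}(b_{1i},\dots,b_{ci}).$$

Write $\oplus_i\mathcal F_{wi}$ for the groupwise central mean subspace in subpopulation $w$. Like LCL, we assume $d_{wi}=\dim\mathcal F_{wi}\le1$ and, for all $w$ and $i$:

**C.1** (support) $X_w$ has open convex support.

**C.2** (linearity) The conditional mean of $X_w$ given its projection on $\oplus_i\mathcal F_{wi}$ is linear.

**C.3** (coverage) If $\mathcal F_{wi}\neq\{0\}$, then $b_{wi}\ne0$.

These conditions give $\mathcal F_{wi}=\mathrm{span}(b_{wi})$. By LCL's Theorem 1, the inner-level and outer-level dimensions are therefore

$$d_{wi}=1\{b_{wi}\neq0\},\qquad d_i=\mathrm{rank}(B_i).\tag{1}$$

We use C.1–C.3 only through (1). Let $D$ be any fixed nonempty list of these dimensions. The choices $D=(d_{w1},\dots,d_{wg})$ and $D=d_i$ are the targets of LCL's Theorems 3 and 4. The full list is also allowed.

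Fix $\kappa>1$, $0<\delta\le1$, and $M\ge27$. To let $p$ grow, we add:

**C.4** (conditioning) Each $\Sigma_w$ has eigenvalues in $[1/\kappa,1]$, and $\|b_w\|\le1$.

**C.5** (separation) Every nonzero $\|b_{wi}\|$, and every nonzero singular value of every $B_i$, is at least $\delta$.

**C.6** (moments) The fourth central moments of $Y_w$, and of $a^TX_w$ for all unit vectors $a$, are at most $M$.

Let $\mathcal P$ be the class of regressions satisfying C.1–C.6. We observe independent i.i.d. subsamples of sizes $n_1,\dots,n_c$, conditioning on the labels if they are random. Throughout, $n=\min_wn_w\to\infty$, while $c$ and $g$ are fixed.

DEFINITION 1. *A* configuration *consists of a Euclidean space $H$ of any finite dimension, orthogonal projections $P_1,\dots,P_g$ (possibly zero) with sum $I$, and symmetric operators $\Sigma_w$ and vectors $b_w$ satisfying C.4. With $\sigma_w=\Sigma_wb_w$, its* structured moments of order $k\ge2$ *are*

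$$\sigma_{w_1}^TP_{i_1}\Sigma_{w_2}P_{i_2}\cdots\Sigma_{w_{k-1}}P_{i_{k-1}}\sigma_{w_k},\tag{2}$$

*for all choices of indices. The vector $\mu_k$ collects those of orders $2,\dots,k$, and $\mu_1$ is empty.*

Every configuration has a value of $D$ through (1).

DEFINITION 2. *The* critical order *$K$ is the smallest $k$ such that any two configurations that satisfy C.5 and share $\mu_k$ have the same $D$.*

The critical order depends on $\kappa,\delta,c,g$ and the chosen list, but not on $n$ or $p$. Since $D$ is not constant, $K\ge2$. Theorem 3 shows that $K$ is finite.

### 2.2. *Proposed Methodology*

For each possible value $d$ of $D$, let $\mathcal A_d$ be the set of vectors $\mu_K$ of configurations that satisfy C.5 and have $D=d$.

LEMMA 1. *The sets $\mathcal A_d$ are compact and disjoint. They are unchanged if one requires $\dim H\le K(cg)^K+cg$.*

The estimator has three steps.

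- Within each subpopulation, pair the observations and replace each pair by its difference divided by $\sqrt2$. Form $K$ disjoint batches of $m=\lfloor n/(2K)\rfloor$ differences.
- Estimate (2) by replacing the factor indexed by $w_j$ with the average of $XY$ or $XX^T$ over batch $j$ of subpopulation $w_j$. This gives $\hat\mu_K$.
- Let $\hat D$ be the value $d$ for which $\mathcal A_d$ is nearest to $\hat\mu_K$.

The first two steps take $O(np)$ operations, using matrix–vector products. The size of the last problem does not depend on $n$ or $p$.

### 2.3. *Dimension Estimation*

Call the design *balanced* if $\min_ip_i/p$ is bounded away from zero and $\max_wn_w/n$ is bounded.

THEOREM 1. *Let $K$ be the critical order.*

*(a) For all group and subsample sizes,*

$$\sup_{\mathcal P}\Pr(\hat D\ne D)\le\frac Cn\Big(1+\frac pn\Big)^{K-1},\tag{3}$$

*where $C$ depends only on $\kappa,\delta,M,c,g$.*

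*(b) For balanced designs, an estimator $\tilde D$ with $\sup_{\mathcal P}\Pr(\tilde D\neq D)\to0$ exists if and only if*

$$n/p^{1-1/K}\to\infty.\tag{4}$$

*If this ratio tends to zero, every estimator has $\liminf\sup_{\mathcal P}\Pr(\tilde D\neq D)\ge1/2$. Both impossibility statements remain true when $\mathcal P$ is restricted to jointly normal laws.*

Necessity follows from the next result, which applies to any hypothesis about the matrices $B_i^TB_i$.

THEOREM 2. *Let $K\ge2$ be any integer, and let two configurations, labeled $+$ and $-$, share $\mu_{K-1}$. Consider balanced designs with $n=O(p^{1-1/K})$. For large $p$, there are priors $\pi_\pm$ on jointly normal regressions satisfying C.1–C.4 and C.6 such that:*

*(a) under $\pi_\pm$, every $B_i^TB_i$ equals that of configuration $\pm$;*

*(b) the total variation distance between the two marginal laws of the data has upper limit less than one, and tends to zero if $n=o(p^{1-1/K})$.*

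### 2.4. *The Critical Order*

Let $T_L$ be the Chebyshev polynomial of degree $L$, and set

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau_L=\frac1{T_L\{(\kappa+1)/(\kappa-1)\}}=\frac2{\rho^L+\rho^{-L}}.$$

THEOREM 3. *Let $L\ge1$.*

*(a) If $\delta>2\tau_L$, then $K\le2L$.*

*(b) If $\delta>(\kappa-1+\kappa^{-1})^{1/2}\tau_L$, then $K\le2L+1$.*

*Suppose also that $g\ge2$ and $\delta\le2^{-1/2}$.*

*(c) If $\delta\le\tau_L$, then $K\ge2L+2$.*

*(d) If $\delta\le4\sqrt\kappa\,\tau_L/(\kappa+1)$, then $K\ge2L+1$.*

Since $\rho^L\le\tau_L\le2\rho^L$, parts (a) and (c) give $K=2\log(1/\delta)/\log(1/\rho)+O(1)$ as $\delta\to0$, for fixed $\kappa$ and $g\ge2$.

When $\delta>2\tau_L$, thresholding can replace the nearest-set step. Put

$$\psi(x)=\tau_LT_L\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big),\qquad a_w=\{I-\psi(\Sigma_w)\}b_w.\tag{5}$$

Then $\|a_w-b_w\|\le\tau_L$. Because $\psi(0)=1$, the vector $a_w$ is a polynomial of degree $L-1$ in $\Sigma_w$ applied to $\sigma_w$. Hence the $c\times c$ matrix $(a_w^TP_ia_{w'})$ is linear in $\mu_{2L}$. Let $\hat G_i$ be its symmetrized plug-in estimate. Set $\hat d_{wi}=1$ when the $w$th diagonal entry exceeds $\delta^2/4$, and let $\hat d_i$ count the eigenvalues of $\hat G_i/c$ above $\delta^2/4$.

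Each population counterpart is at most $\tau_L^2$ or at least $(\delta-\tau_L)^2$, according as the true signal is zero or not. By Lemma S2, this rule satisfies (3) with $2L$ in place of $K$.

COROLLARY 1. *Suppose $p\le n^{1+o(1)}$. There is one estimator, using no knowledge of $\kappa$, $\delta$, or $M$, that is consistent along every sequence of regressions with the following properties: C.1–C.3 hold, the fourth moments in C.6 are bounded, and the eigenvalues of $\Sigma_w$ and the nonzero quantities in C.5 are bounded away from zero. For balanced designs with $g\ge2$, no such estimator exists if $\limsup\log p/\log n>1$.*

For fixed $p$ and finite fourth moments, this recovers the conclusions of LCL's Theorems 3 and 4, with a different estimator.

## 3. An Example

Take $\kappa=2$, any $c$, and any $g\ge2$. Then $\tau_1=1/3$, $\tau_2=1/17$, and $\tau_3=1/99$. The multipliers in Theorem 3(b) and (d) are $\sqrt{3/2}$ and $4\sqrt2/3$. For the signals in Table 1, the upper and lower bounds on $K$ coincide.

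**Table 1.** *Critical orders for $\kappa=2$ and $g\ge2$. In balanced designs, uniform consistency over $\mathcal P$ is possible exactly when $n$ has larger order than the last row.*

| $\delta$ | 0.7 | 0.5 | 0.2 | 0.1 | 0.05 |
|---|---|---|---|---|---|
| $K$ | 2 | 3 | 4 | 5 | 6 |
| Critical sample size | $p^{1/2}$ | $p^{2/3}$ | $p^{3/4}$ | $p^{4/5}$ | $p^{5/6}$ |

Odd orders occur. The rule based on (5) always uses an even order, so the nearest-set rule improves on its guarantee in these cases.

## 4. Discussion

Under C.1–C.6, the dimensions targeted by sOLS can be found from polynomially fewer observations than predictors. In balanced designs, the required order is determined entirely by the structured moments. The proofs use Krylov spaces generated jointly by the covariance matrices and the group projections. These are structured versions of the spaces behind Partial Least Squares (Cook et al., 2007), which LCL suggested as a route to under-sampled data.

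The results concern dimensions, and we do not claim to estimate the subspace itself. The constant in (3) may be large, and we have not studied finite-sample performance. The value of $K$ is explicit where the bounds of Theorem 3 meet, and is otherwise characterized by Definition 2. We have not determined the sharp condition for unbalanced designs, or for growing $c$ and $g$.

## 5. Supplementary Materials

### 5.1. *Krylov Spaces and Proof of Lemma 1*

A *generator of length $l$* is a vector $P_{i_l}\Sigma_{w_l}\cdots P_{i_2}\Sigma_{w_2}P_{i_1}\sigma_{w_1}$. Let $V_l$ be the span of the generators of length at most $l$, with $V_0=\{0\}$. Then

$$\sigma_w\in V_1,\qquad P_iV_l\subseteq V_l,\qquad\Sigma_wV_l\subseteq V_{l+1},\qquad\dim V_l\le l(cg)^l.$$

Every moment of order $2l$ or $2l+1$ has the form $x^Ty$ or $x^T\Sigma_wy$, respectively, for generators $x,y$ of length $l$. The next lemma is the usual Gram matrix argument for noncommutative moments (see Pironio et al., 2010).

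LEMMA S1. *If two configurations share $\mu_{2L}$, $L\ge1$, their spaces $V_L$ can be identified isometrically so that the following agree: the subspaces $V_l$ for $l\le L$, the vectors $\sigma_w$, the action of $P_i$ on $V_L$, and the action of $\Sigma_w$ on $V_{L-1}$. If they share $\mu_{2L+1}$, the forms $x^T\Sigma_wy$ on $V_L$ also agree.*

*Proof.* The inner product of generators of lengths $l,l'$ is zero if their leading projections differ. Otherwise it is a moment of order $l+l'$. Matching generators with equal indices therefore defines an isometry. Each $P_i$ fixes or annihilates a generator according to its leading index. The identities $\sigma_w=\sum_iP_i\sigma_w$ and $\Sigma_wx=\sum_iP_i\Sigma_wx$ give the claims on $\sigma_w$ and $\Sigma_w$. Finally, for generators $x,y$, the number $x^T\Sigma_wy$ is a moment of order $l+l'+1$. ∎

*Proof of Lemma 1.* Compress all operators to $\tilde H=V_K+\mathrm{span}\{b_{wi}\}$. This space is invariant under each $P_i$, contains $b_w$ and $\sigma_w$, and obeys the stated dimension bound. Compression preserves C.4, the equations $\Sigma_wb_w=\sigma_w$, the $B_i$, and $\mu_K$.

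In bounded dimension, the configurations satisfying C.5 with prescribed values in (1) form a compact set, on which $\mu_K$ is continuous. So each $\mathcal A_d$ is a finite union of compact sets. Disjointness is Definition 2. ∎

### 5.2. *Proof of Theorem 1*

LEMMA S2. *The estimate of a moment of order $k$, from batches of size $m$, is unbiased and has variance at most $k(2M/m)(1+2Mp/m)^{k-1}$.*

*Proof.* The scaled differences have mean zero, the original covariances, and fourth moments at most $2M$. The estimated factors are independent, which gives unbiasedness.

For a random vector $U$, let $\nu(U)$ be the largest eigenvalue of its covariance matrix. The Cauchy–Schwarz inequality gives $\nu(\hat\sigma_w)\le2M/m$. Suppose $U$ is independent of $\hat\Sigma_w$ and $\|\mathrm EU\|\le1$. For a unit vector $a$, conditioning on $U$ gives

$$\mathrm{Var}(a^T\hat\Sigma_wU)\le\nu(U)+\frac{2M}m\mathrm E\|U\|^2\le\Big(1+\frac{2Mp}m\Big)\nu(U)+\frac{2M}m.$$

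The same bound holds for $\hat\sigma_w^TU$. Projections do not increase $\nu$, and all partial products have means of norm at most one. Iterating from right to left proves the claim. ∎

By Lemma 1, the finitely many sets $\mathcal A_d$ are at distance at least some $\Delta>0$ from each other. An error requires $\|\hat\mu_K-\mu_K\|\ge\Delta/2$. Lemma S2 and Chebyshev's inequality give (3) for $n\ge2K$, and enlarging $C$ covers smaller $n$. The bound tends to zero under (4).

By minimality of $K$, two configurations satisfying C.5 share $\mu_{K-1}$ but have different $D$. Both C.5 and $D$ are determined by the matrices $B_i^TB_i$. The priors of Theorem 2 are therefore supported on $\mathcal P$ and give different values of $D$. Every estimator has maximal error probability at least $(1-\mathrm{TV})/2$, where TV is the distance in Theorem 2(b).

If (4) fails, apply this along a subsequence where $n/p^{1-1/K}$ is bounded. If the ratio tends to zero, then $\mathrm{TV}\to0$. ∎

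### 5.3. *A Testing Lemma*

We identify $\mathbb C^q$ with $\mathbb R^{2q}$, with inner product $\mathrm{Re}\,x^*y$. "Standard normal" refers to this real structure. We use the second moment method (Ingster and Suslina, 2003) and two published inequalities.

- *Concentration* (Meckes and Meckes, 2013). Let $\Phi$ be a function of independent Haar unitary matrices of size $s$, and $\lambda$-Lipschitz for the $\ell_2$-sum of Frobenius distances. Then $\Pr(\Phi\ge\mathrm E\Phi+y)\le\exp(-c_0sy^2/\lambda^2)$ for $y>0$, where $c_0>0$ is universal.
- *Hypercontractivity* (Nelson, 1973). For standard normal $e$ and $0<\lambda<1$, let $\mathcal U_\lambda f(y)=\mathrm Ef(\lambda y+\sqrt{1-\lambda^2}\,e)$. Then $\|\mathcal U_\lambda f\|_{1+\lambda^{-2}}\le\|f\|_2$ under the standard normal law.

Fix $K\ge2$ and $\theta\in(0,1)$. Take the following independent objects: $q\times r$ matrices $Z_1,\dots,Z_K$ with independent standard normal columns in $\mathbb C^q$; Haar unitaries $R_2,\dots,R_{K-1}$; and standard normal $x\in\mathbb C^q$ and $e\in\mathbb C^{2r}$. Let $Q_j$ be the Gram–Schmidt orthonormalization of $Z_j$. Put $R=R_{K-1}\cdots R_2$, with $R=I$ if $K=2$. Define

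$$\mathcal Z=(Z_1,\dots,Z_K,R_2Z_2,\dots,R_{K-1}Z_{K-1}),$$

$$\eta_\pm=\sqrt\theta\,(Q_1^*x,\ \pm Q_K^*Rx)+\sqrt{1-\theta}\,e.$$

LEMMA S3. *Let $q\to\infty$ with $r^K=O(q^{K-1})$. The total variation distance between the laws of $(\mathcal Z,\eta_+)$ and $(\mathcal Z,\eta_-)$ has upper limit less than one. It tends to zero if $r^K=o(q^{K-1})$.*

*Proof.* Put $\Pi_j=Q_jQ_j^*$. Given $\mathcal Z$, each $R_j$ is known on the range of $Z_j$. On the orthogonal complement, it is a uniform isometry onto the complement of the range of $R_jZ_j$. In bases determined by $\mathcal Z$, these unknown parts are independent Haar unitaries $\Gamma_j$ of size $q-r$. Define

$$N=Q_K^*RQ_1,\qquad\bar N=Q_K^*(R_{K-1}\Pi_{K-1})\cdots(R_2\Pi_2)Q_1,\qquad t=\|\bar N\|_F^2.$$

Both matrices are contractions, and $\bar N$ is the value of $N$ when all $\Gamma_j$ are set to zero. Unconditionally, the $\Pi_j$ are independent of each other and of the $R_j$, with mean $(r/q)I$. Averaging over $\Pi_K,\Pi_{K-1},\dots,\Pi_2$ in that order, and dropping each leading unitary from the norm, gives

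$$\mathrm Et=r(r/q)^{K-1}.\tag{6}$$

Given $\mathcal Z$ and the $R_j$, the vector $\eta_\pm$ is centered normal. Its covariance is the real form of

$$\begin{pmatrix}I&zN^*\\zN&I\end{pmatrix}$$

at $z=\pm\theta$. For $z\in(-1,1)$, let $f_z$ be the density of this normal law relative to the standard one, averaged over the $\Gamma_j$.

For symmetric $S,S'$ of norm below one, the relative densities of $N(0,I+S)$ and $N(0,I+S')$ have inner product $\det(I-SS')^{-1/2}$. Hence, if $N'$ is a conditionally independent copy of $N$,

$$\langle f_z,f_{z'}\rangle=\mathrm E(e^{\Phi_{zz'}}\mid\mathcal Z),$$

where

$$\Phi_a=-2\log|\det(I-aN^*N')|=2\sum_{k\ge1}\frac{a^k}k\,\mathrm{Re}\,\mathrm{tr}\{(N^*N')^k\}.$$

Each trace is a polynomial in the entries of the $\Gamma_j'$ and the conjugate entries of the $\Gamma_j$. Multiplying any one of these matrices by a unit complex number preserves their joint law. Thus every nonconstant monomial has mean zero, and

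$$\mathrm E(\Phi_a\mid\mathcal Z)=-2\log\det(I-a\bar N^*\bar N).\tag{7}$$

For $0<a<1$ this is at most $2t/(1-a)$. For $-1<a<0$ it is at least $-2t$.

On the convex set of $r\times r$ contractions, $S\mapsto-2\log|\det(I-aS)|$ has Frobenius Lipschitz constant at most $2\sqrt r/(1-|a|)$. Telescoping the products shows that $\Phi_a$ is $O(\sqrt r)$-Lipschitz in the $\Gamma_j,\Gamma_j'$. Since $r/q\to0$, concentration gives, uniformly in $\mathcal Z$ and for some $c_1=c_1(a,K)>0$,

$$\mathrm E\{e^{\Phi_a-\mathrm E(\Phi_a\mid\mathcal Z)}\mid\mathcal Z\}\le1+\int_0^\infty e^{y-c_1y^2q/r}\,dy=1+o(1).$$

Combining this with (7), and using Jensen's inequality for the second bound,

$$\|f_z\|_2^2\le\{1+o(1)\}e^{2t/(1-z^2)},\qquad\langle f_\theta,f_{-\theta}\rangle\ge e^{-2t}.\tag{8}$$

If $r^K=o(q^{K-1})$, then $t\to0$ in probability by (6). By (8), $\|f_{\pm\theta}-1\|_1\to0$ in probability. Bounded convergence proves the second claim.

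For the first claim, (6) provides a constant $t_0$ with $\Pr(t\le t_0)\ge1/2$. Work on this event. With $\lambda=\theta^{1/4}$, we have $f_{\pm\theta}=\mathcal U_\lambda f_{\pm\sqrt\theta}$, because $\mathcal U_\lambda$ changes a covariance $I+S$ to $I+\lambda^2S$. Hypercontractivity and (8) give $\|f_{\pm\theta}\|_s^s\le C_1$, where $s=1+\theta^{-1/2}>2$. For every $y>0$,

$$f_\theta f_{-\theta}\le y\min(f_\theta,f_{-\theta})+y^{2-s}\max(f_\theta,f_{-\theta})^s.$$

By (8), the integral of the minimum is at least $(e^{-2t_0}-2C_1y^{2-s})/y$. This is a positive constant for a large fixed $y$. The integral equals one minus the conditional total variation distance, so averaging over $\mathcal Z$ completes the proof. ∎

### 5.4. *Proof of Theorem 2*

We place many copies of both configurations in one predictor vector and rotate each Krylov level at random. The response is attached to one copy. Moment matching combined with hidden rotations also appears in the lower bounds of Kong and Valiant (2018) and Chewi et al. (2023).

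*Step 1: a common space.* Put $h=\lfloor K/2\rfloor$ and $L=\lfloor(K-1)/2\rfloor$. Identify the two spaces $V_L$ by Lemma S1; for $L=0$ there is nothing to identify. Add uncorrelated coordinates with unit variance and zero coefficients until each $P_iV_L^\perp$ has the same dimension in both configurations. They then live on one space $H$, with the same $P_i$.

Let $H_0=\mathbb R$, let $H_l=V_l\ominus V_{l-1}$ for $1\le l<h$, and let $H_h=V_{h-1}^\perp$. The spaces $H_1,\dots,H_h$ are invariant under every $P_i$. The matrices

$$\Omega_w^\pm=\begin{pmatrix}2&(\sigma_w^\pm)^T\\\sigma_w^\pm&\Sigma_w^\pm\end{pmatrix}$$

are positive definite, since $b_w^T\Sigma_wb_w\le1$. They are block tridiagonal with respect to $H_0,\dots,H_h$. By Lemma S1, their lower triangles can differ only in block $(h,h)$ and, when $K$ is even, in block $(h,h-1)$.

Write $\Omega_w^\pm=F_w^\pm(F_w^\pm)^T$ by the block Cholesky recursion

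$$F_{00}=\sqrt2,\qquad F_{l,l-1}=\Omega_{l,l-1}F_{l-1,l-1}^{-1},\qquad F_{ll}=(\Omega_{ll}-F_{l,l-1}F_{l,l-1}^T)^{1/2}.$$

The factors $F_w^\pm$ are block bidiagonal, and can differ only in those same blocks.

*Step 2: the priors.* Let $q=\lfloor\min_ip_i/(4\dim H)\rfloor$, so that $q\asymp p$. On $\mathbb C^q\oplus\mathbb C^q=\mathbb R^{4q}$, let $J_\pm$ be the projection on $\{(y,\pm y)\}$. Draw independent Haar unitaries $U_1,\dots,U_{K-1}$ and a standard normal $u\in\mathbb C^q$, once for all subpopulations. With real tensor products, put

$$A=\bigoplus_{l=1}^hI_{H_l}\otimes\mathrm{diag}(U_l,U_{K-l}),\qquad v_\pm=\frac{(u,\pm u)}{\sqrt2\,\|u\|}.$$

To generate an observation from subpopulation $w$, draw independent standard normal $\xi\in(H_0\oplus H)\otimes\mathbb R^{4q}$ and $\varepsilon\in\mathbb R$. Set

$$(x_0,X^\circ)=(F_w^+\otimes J_++F_w^-\otimes J_-)\xi,\qquad X=AX^\circ,\qquad Y=v_\pm^Tx_0+\varepsilon.$$

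Embed $(P_iH)\otimes\mathbb R^{4q}$ in predictor group $i$. Fill the unused coordinates with independent standard normal variables, which we ignore below. The two priors differ only through $v_\pm$.

Given the $U_j$ and $u$, the law is normal, with $\mathrm{Var}(Y)=3$ and

$$\mathrm{Var}(X)=A(\Sigma_w^+\otimes J_++\Sigma_w^-\otimes J_-)A^T,\qquad\mathrm{Cov}(X,Y)=A(\sigma_w^\pm\otimes v_\pm).$$

The OLS vector is therefore $A(b_w^\pm\otimes v_\pm)$. Conditions C.1–C.4 and C.6 hold. Since $A$ is orthogonal and commutes with each $P_i\otimes I$, part (a) follows.

*Step 3: the predictors.* In an orthonormal basis of $H_l$, the level-$l$ part of $\xi$ consists of $\dim H_l$ pairs $(\xi',\xi'')$ of standard normal vectors in $\mathbb C^q$. Sort these vectors, over all observations, into $K$ collections:

- for $l<h$, put $\xi'$ in collection $l+1$ and $\xi''$ in collection $K-l$;
- for $l=h$, put both in collection $h+1$.

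A vector in collection $j$ enters $X$ only through its images under $U_{j-1}$ and $U_j$, omitting the undefined $U_0$ and $U_K$. To check this, consider the three kinds of blocks.

1. A block common to $F_w^+$ and $F_w^-$ acts as the identity on $\mathbb R^{4q}$, so it does not mix the two halves.
2. For even $K$, block $(h,h-1)$ may mix them, but it is followed by $\mathrm{diag}(U_h,U_h)$, which commutes with $J_\pm$.
3. Block $(h,h)$ requires only images under $U_h$ and $U_{K-h}$, and $K-h\in\{h,h+1\}$.

Enlarge each collection with independent standard normal vectors to a $q\times r$ matrix $\Xi_j$, where $r=2(1+\dim H)\sum_wn_w\asymp n$. Put

$$Z_1=U_1\Xi_1,\qquad Z_j=U_{j-1}\Xi_j\ \ (j\ge2),\qquad R_j=U_jU_{j-1}^*,\qquad x=U_1u.$$

These have the joint law specified in Section 5.3. Moreover, $R_jZ_j=U_j\Xi_j$ and $Rx=U_{K-1}u$. All the predictors are thus a function of $\mathcal Z$, and it is the same function under both priors.

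*Step 4: the responses.* Each response has the form

$$Y=\{\mathrm{Re}(z^*x)\pm\mathrm{Re}(\tilde z^*Rx)\}/\|x\|+\varepsilon.$$

Here $z$ and $\tilde z$ are columns of $Z_1$ and $Z_K$, and different observations use different columns. Replace $\|x\|$ by $\sqrt{2q}$. Conditioning on everything except the errors $\varepsilon$ shows that the Kullback–Leibler cost is at most

$$\sum_wn_w\,\mathrm E\Big(1-\frac{\|x\|}{\sqrt{2q}}\Big)^2\le\sum_wn_w\,\mathrm E\Big(1-\frac{\|x\|^2}{2q}\Big)^2=\sum_w\frac{n_w}q\to0.$$

By Pinsker's inequality, each marginal law changes by $o(1)$ in total variation.

The response vector is now $\Lambda(Q_1^*x,\pm Q_K^*Rx)$ plus standard normal noise, where $\Lambda$ is a real-linear map determined by $\mathcal Z$. By the standard bound for Gaussian matrices, applied to real and imaginary parts, $\|Z_1\|,\|Z_K\|\le6\sqrt q$ with probability tending to one. On that event $\|\Lambda\|\le6$.

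Take $\theta=36/37$. Adding independent normal noise with covariance $I-\Lambda\Lambda^T/36$ to $\theta^{-1/2}\Lambda\eta_\pm$ reproduces the conditional law of the responses. Up to $o(1)$ in total variation, the data can therefore be generated from $(\mathcal Z,\eta_\pm)$ without knowing the sign. Since $r^K/q^{K-1}\asymp n^K/p^{K-1}$, Lemma S3 proves (b). ∎

### 5.5. *Proof of Theorem 3*

We use Kantorovich's inequality in the following form. If a positive definite $\Sigma$ has condition number at most $\kappa$, the angle between $y\neq0$ and $\Sigma y$ has tangent at most $\gamma=(\kappa-1)/(2\sqrt\kappa)$.

*(a)* Let two configurations satisfy C.5 and share $\mu_{2L}$. By Lemma S1 they share the vectors $a_w\in V_L$ of (5), and their group components. The norms $\|b_{wi}\|$, and the singular values of $B_i$, thus differ between the configurations by at most $2\tau_L<\delta$. By C.5, a quantity that vanishes in one also vanishes in the other.

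*(b)* Now let them share $\mu_{2L+1}$, and let $P_V$ be the projection on $V_L$. By Lemma S1 they share the unique solution $\tilde a_w\in V_L$ of $P_V\Sigma_w\tilde a_w=\sigma_w$. Put $s_w=\tilde a_w-P_Vb_w$ and $t_w=(I-P_V)b_w$. By (5), $\|t_w\|\le\tau_L$.

We have $P_V\Sigma_w(s_w-t_w)=0$ and $t_w\perp s_w$. If $s_w\ne0$, then

$$s_w^T\Sigma_ws_w=t_w^T\Sigma_ws_w\le\gamma\|t_w\|\,s_w^T\Sigma_ws_w/\|s_w\|.$$

Hence $\|s_w\|\le\gamma\tau_L$. With primes for the second configuration,

$$\|b_w'-P_Vb_w\|^2=\|s_w-s_w'\|^2+\|t_w'\|^2\le(4\gamma^2+1)\tau_L^2<\delta^2.$$

Since $P_V$ commutes with $P_i$, the matrix $B_i'$ is at distance less than $\delta$ from $P_VB_i$, whose rank is at most $d_i$. Condition C.5 gives $d_i'\le d_i$. Applying the same argument to the vectors $b_{wi}'$ gives $d_{wi}'\le d_{wi}$. Symmetry gives equality.

*(c) and (d)* We start from the classical worst case for conjugate gradients (Greenbaum, 1979). Let $x_0<\dots<x_L$ be the points of $[1/\kappa,1]$ at which $\psi$ alternates between $\pm\tau_L$. Let $\lambda_j$ be the value at zero of the $j$th Lagrange basis polynomial. The $\lambda_j$ also alternate in sign, so

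$$1=\psi(0)=\sum_j\lambda_j\psi(x_j)=\tau_L\sum_j|\lambda_j|.$$

Put $\Sigma=\mathrm{diag}(x_j)$. Let $b$ and $e$ have coordinates $(\tau_L|\lambda_j|)^{1/2}$ and $\mathrm{sign}(\lambda_j)(\tau_L|\lambda_j|)^{1/2}$. They are unit vectors, and interpolation gives

$$e^Tb=\tau_L,\qquad e^T\Sigma^kb=0\quad(1\le k\le L).$$

Orthonormalize $\Sigma b,\dots,\Sigma^Lb$ to get $e_1,\dots,e_L$, and set $e_{L+1}=e$. In this basis $\Sigma$ is tridiagonal. Let $\beta=e_L^Tb$. The equation $e^T\Sigma b=0$ and Kantorovich's inequality give

$$\tau_L/|\beta|=|e_L^T\Sigma e|/(e^T\Sigma e)\le\gamma.$$

Add a coordinate $e_{L+2}$ on which $\Sigma$ acts as the identity. Let $O_\varphi$ be the rotation by $\varphi$ in the plane of $e_{L+1}$ and $e_{L+2}$. For all $w$, take $\Sigma_w=O_\varphi\Sigma O_\varphi^T$ and $b_w=O_\varphi b$. Three things do not depend on $\varphi$:

- the vector $\sigma_w$, which is a multiple of $e_1$;
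- the action of $\Sigma_w$ on $\mathrm{span}(e_1,\dots,e_{L-1})$;
- the bilinear form of $\Sigma_w$ on $\mathrm{span}(e_1,\dots,e_L)$.

Choose a group represented in $D$, and let it be the span of a unit vector $f$. Let a second group be $f^\perp$, and let all others be zero.

For (c), take $f=e_{L+2}$. Generators of length $l\le L$ lie in $\mathrm{span}(e_1,\dots,e_l)$ and do not depend on $\varphi$. Hence neither does $\mu_{2L+1}$. Here $|f^Tb_w|=\tau_L|\sin\varphi|$.

For (d), take $f=(\tau_Le_L-\beta e_{L+1})/(\beta^2+\tau_L^2)^{1/2}$. Generators of length $l<L$ lie in $\mathrm{span}(e_1,\dots,e_l)$, so those of length at most $L$ do not depend on $\varphi$. Hence neither does $\mu_{2L}$. Here

$$|f^Tb_w|=\frac{\tau_L(1-\cos\varphi)}{(1+\tau_L^2/\beta^2)^{1/2}},$$

whose maximum is at least $2\tau_L(1+\gamma^2)^{-1/2}=4\sqrt\kappa\,\tau_L/(\kappa+1)$.

In both cases, choose $\varphi$ with $|f^Tb_w|=\delta$. The two groups then have signals $\delta$ and $(1-\delta^2)^{1/2}\ge\delta$. At $\varphi=0$ they have signals $0$ and $1$. Each $B_i$ has identical columns, so its only possible nonzero singular value is the signal of group $i$. Both configurations thus satisfy C.5, and they have different $D$. ∎

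### 5.6. *Proof of Corollary 1*

For $j\ge2$, apply the estimator for $(\kappa,\delta,M)=(j^3,j^{-2},27)$ to the rescaled data $(X/j,Y/j^2)$. Rescaling divides $\Sigma_w$ by $j^2$ and $b_w$ by $j$, and preserves $D$. For any sequence in the statement, the rescaled laws belong to this class for all large $j$.

Let $\epsilon_j(n,p)$ be the corresponding bound (3). When $p\le n^{1+o(1)}$, it tends to zero for each fixed $j$. Use the largest $j\le n$ with $\epsilon_j(n,p)\le1/j$, or $j=2$ if there is none. This index tends to infinity, so the error probability tends to zero.

Conversely, suppose $\limsup\log p/\log n>1$. By Theorem 3(c), we can take $\delta$ so small that (4) fails. An estimator that is consistent along every sequence in $\mathcal P$ is uniformly consistent, which contradicts Theorem 1(b). ∎
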